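\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,mathtools,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\VC}{VC}
\def \P {\mathbb{P}}
\def \R {\mathbb{R}}
\def \one {\mathbf{1}}
\def \e {\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\begin{document}

\title{The Width of Shallow Networks for Boolean Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many neurons a network with one hidden layer needs in order to compute a Boolean function of $n$ variables. Counting shows that about $2^n/n^2$ threshold neurons are necessary, whereas the classical constructions use at least order $2^n/n$. We prove that $(4+o(1))2^n/n^2$ neurons suffice for every function. For a random function with independent Bernoulli$(q)$ values there is a phase transition at width $H(q)2^n/n^2$, where $H$ is the binary entropy. In particular, the counting bound is asymptotically exact for almost all functions. Both results also hold for ReLU networks. We further show that one hidden layer of $m$ threshold neurons has VC dimension $(1+o(1))mn\log_2 m$, on Boolean as well as real inputs, when $m\to\infty$ and $\log m=o(n^{1/3})$. The proofs use sparse sets of vertices cut out of the cube by hyperplanes, and they cancel the unwanted activity of all neurons at once.
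\end{abstract}

\maketitle

\section{Introduction}

A network with one hidden layer can compute any Boolean function if the layer is wide enough. The width that is required is a basic measure of the expressive power of shallow networks. It is closely tied to the number of labeled examples that such networks can memorize, and hence to the number of examples needed to learn them. Here we determine the order of this width, and its exact asymptotics for almost all functions.

\subsection{Computing Boolean Functions}

When the depth is not restricted, the problem was solved long ago. Nechiporuk \cite{nechiporuk} found the order of the number of threshold gates needed for the hardest function of $n$ variables, and Lupanov \cite{lupanov73} showed that this number is asymptotic to $2(2^n/n)^{1/2}$. Their circuits keep almost all of their information in the connections between hidden gates, and a network with one hidden layer has no such connections.

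For one hidden layer, a counting argument gives the lower bound $(1-o(1))2^n/n^2$. The best upper bound that we know of has order $2^n/n$. It is obtained by covering the cube with Hamming balls of radius one and spending a bounded number of neurons on each ball. (See \cite{srk} for background on threshold circuits.) The question behind this gap is whether a weight of a shallow network can account for about $n$ entries of a truth table, or only for a bounded number of them.

\subsection{Memorizing Data}

The same question arises for smaller data sets. Baum \cite{baum} showed that about $N/n$ hidden threshold neurons can memorize any labels on $N$ points in general position in $\R^n$, which is one label per weight. Bubeck, Eldan, Lee and Mikulincer \cite{belm} gave a ReLU version of this construction. The gains available from greater depth are studied in \cite{vershynin,rajput,vardi}.

If the points can be chosen freely, the relevant quantity is the VC dimension. Threshold networks with $W$ weights have VC dimension $O(W\log W)$ \cite{baumhaussler}. Maass \cite{maass} showed that this order is attained on Boolean inputs with two hidden layers. For one hidden layer of $m$ neurons and real inputs, Sakurai \cite{sakurai} obtained lower and upper bounds with leading terms $\frac12 mn\log_2 m$ and $mn\log_2 m$. For one hidden layer and Boolean inputs, the best lower bound that we know of is linear in the number of weights \cite{bartlett}, and Maass \cite{maass-open} asked whether the VC dimension is $O(W)$ in this case. These results are reviewed in \cite[Chapter~6]{anthonybartlett}.

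Our goal is to show that the counting bounds give the right answer to these questions. First, they are asymptotically exact for random Boolean functions (Theorem~\ref{thm: transition}). Second, they are exact up to a factor $4+o(1)$ for the hardest function (Theorem~\ref{thm: all}); we do not determine the constant in this case. Third, they give the leading term of the VC dimension, already on Boolean inputs (Theorem~\ref{thm: vc}).

Several of our tools are classical. Grouping the equal pieces of a truth table, and partitioning a cube into spheres, are due to Lupanov \cite{lupanov58a,lupanov58b}. Using a weight as a pointer to a location goes back to \cite{nechiporuk,lupanov73,maass,sakurai}. Our analysis of affine hulls follows Odlyzko \cite{odlyzko}, whose theorem Zuev \cite{zuev} used to count threshold functions.

\section{Basic Framework and Notation}

\subsection{Networks}

Let $Q^n=\{0,1\}^n$. We call its elements \emph{vertices}. Let $h(t)=1$ for $t>0$ and $h(t)=0$ for $t\le 0$. We write $\log$ for the logarithm in base two, $\ln$ for the natural logarithm, and $H(q)=-q\log q-(1-q)\log(1-q)$.

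\begin{definition}[Threshold networks]\label{def: network}
A threshold network of width $m$ is an expression
$$
F(x)=a_0+\sum_{j=1}^m a_j\,h(\ell_j(x)),
$$
where the $a_j$ are real numbers and the $\ell_j$ are affine functions on $\R^n$. It \emph{computes} the function $h(F(x))$. It \emph{represents} $f:Q^n\to\{0,1\}$ if $F=f$ on $Q^n$.
\end{definition}

A network that represents $f$ also computes $f$. Our constructions will represent their targets, while our impossibility results apply to all networks that compute them.

For a fixed vertex $v$, the Hamming distance $\|x-v\|_1$ is an affine function of $x\in Q^n$. Thus the indicator of $v$ is a single neuron, namely $h(1-\|x-v\|_1)$.

\subsection{Counting}

A set $A\subset Q^a$ \emph{shatters} a set of coordinates if its projection onto these coordinates is a full cube. The Sauer--Shelah lemma \cite{sauer,shelah} states that $A$ shatters some $r$ coordinates whenever $|A|>\sum_{i<r}\binom ai$. We also use the standard bound $\sum_{i\le\delta a}\binom ai\le 2^{H(\delta)a}$ for $\delta\le1/2$.

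By the Sauer--Shelah lemma, half-spaces in $\R^d$ label $N\ge d+1$ points in at most $(eN/(d+1))^{d+1}$ ways. Apply this to each hidden neuron, and then to the output. It follows that networks of width $m$ compute at most
\begin{equation}\label{eq: counting}
\Big(\frac{eN}{n+1}\Big)^{m(n+1)}\Big(\frac{eN}{m+1}\Big)^{m+1}
\end{equation}
labelings of any $N>\max(m,n)$ points in $\R^n$.

\subsection{Two Obstacles}

For $N=2^n$, the bound \eqref{eq: counting} allows each neuron to carry about $n^2$ bits. There are two reasons to doubt that so much can be used. First, a neuron that is put in charge of a fixed set of $n^2$ vertices can label them in only $2^{O(n\log n)}$ ways. Second, a neuron also fires on many vertices that are not its concern. The usual remedy \cite{baum} is to subtract a second neuron with a nearby parallel hyperplane, but the second neuron carries almost no new information.

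\subsection{Resolution}

We let the function decide which vertices a neuron serves. Each neuron has one pattern of about $n$ bits, and it writes this pattern at about $n$ places where the truth table calls for it. The information lies in the choice of the places. Away from these places, the output of the neuron ignores a small group of input variables, and this group is the same for all neurons. The sum of all the unwanted outputs is therefore a function of fewer variables. It can be subtracted using a negligible number of additional neurons.

\section{Phase Transition}

\begin{question}\label{q: main}
Let $f:Q^n\to\{0,1\}$. Is $f$ computed by a threshold network of width $m$?
\end{question}

\begin{theorem}[Phase transition]\label{thm: transition}
Fix $q,\delta\in(0,1)$ and let $n\to\infty$. Let the values of $f$ be independent Bernoulli random variables with parameter $q$.
\begin{enumerate}[1.]
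\item If $m\ge(1+\delta)H(q)2^n/n^2$, then with probability $1-o(1)$ some network of width $m$ represents $f$.
\item If $m\le(1-\delta)H(q)2^n/n^2$, then with probability $1-o(1)$ no network of width $m$ computes $f$.
\end{enumerate}
\end{theorem}

For $q=1/2$, this says that the minimal width is $(1+o(1))2^n/n^2$ for almost all Boolean functions. Such a network has about $2^n/n$ weights, so each weight accounts for about $n$ entries of the truth table.

The construction rests on two facts about the following geometric notion.

\begin{definition}[Flat sets]
A nonempty set $S\subset Q^a$ is \emph{flat} if its affine hull contains no vertex outside $S$.
\end{definition}

Singletons are flat. A product $S\times R$ of flat sets is flat, since its affine hull projects into the affine hulls of $S$ and $R$. For every flat set $S$ there is an affine function $\ell_S$ such that
\begin{equation}\label{eq: ell}
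\ell_S=0\ \text{ on } S,\qquad |\ell_S|\ge1\ \text{ on } Q^a\setminus S.
\end{equation}
Indeed, the affine functions that vanish on $S$ form a vector space, and those that also vanish at a given vertex outside $S$ form a proper subspace. Choose a function outside these finitely many subspaces and rescale it.

\begin{theorem}[Random sets are flat]\label{thm: random flat}
For every $\e\in(0,1)$ there is $c>0$ such that the following holds for all large $a$. If $1\le k\le(1-\e)a$, then a uniformly random $k$-element subset of $Q^a$ is flat with probability at least $1-e^{-ca}$.
\end{theorem}

This is a weak form of Odlyzko's theorem \cite{odlyzko}. We also need a counterpart that involves no randomness.

\begin{theorem}[Large sets have flat subsets]\label{thm: large flat}
Fix $\e\in(0,1)$ and let $a$ be sufficiently large. If $A\subset Q^a$ and $1\le k\le\log|A|-\e a$, then $A$ has a flat subset with $k$ elements.
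\end{theorem}

Both theorems are proved in Appendix~\ref{a: flat}.

\subsection{One neuron per box}

Let $b=2^j$. Index the coordinates of $Q^b$ by the elements of $\mathbb F_2^j$, and let
$$
C\coloneqq\Big\{z\in Q^b:\ \sum_{i:\,z_i=1}i=0\Big\}.
$$
We call the elements of $C$ \emph{centers}. Flipping coordinate $i$ adds $i$ to the sum above, so every vertex has exactly one neighbor in $C$. Hence the spheres
$$
N(c)\coloneqq\{z:\ \|z-c\|_1=1\},\qquad c\in C,
$$
partition $Q^b$, and $|C|=2^b/b$.

For a function $\phi:Q^d\times Q^b\to\{0,1\}$, the \emph{pattern} of $\phi$ at $(w,c)\in Q^d\times C$ is the set $\{z\in N(c):\phi(w,z)=1\}$.

\begin{definition}[Boxes and tilings]
A \emph{box} is a triple $(S,c,T)$, where $S\subset Q^d$ is flat, $c\in C$ and $T\subset N(c)$. It \emph{covers} the pairs $(w,c)$ with $w\in S$. A family of boxes \emph{tiles} $\phi$ if every pair $(w,c)$ is covered by exactly one box, and the set $T$ of this box is the pattern of $\phi$ at $(w,c)$.
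\end{definition}

\begin{lemma}[From tilings to networks]\label{lem: network}
If $f:Q^{n-b}\times Q^b\to\{0,1\}$ is tiled by $M$ boxes, then $f$ is represented by a network of width $M+2^{n-b}+2^b$.
\end{lemma}

\begin{proof}
Consider a box $(S,c,T)$. Let $\omega_i=1$ if flipping coordinate $i$ of $c$ gives an element of $T$, and let $\omega_i=2$ otherwise. The function
$$
g(z)\coloneqq2-\sum_i\omega_i|z_i-c_i|
$$
is affine on $Q^b$ and satisfies $|g|\le2b$. It equals $2$ at $c$, equals $1$ on $T$, and is at most $0$ elsewhere. By \eqref{eq: ell},
\begin{equation}\label{eq: neuron}
h\big(3b\,\ell_S(w)+g(z)\big)=h(\ell_S(w))+\one_S(w)\big(\one_T(z)+\one_{\{c\}}(z)\big).
\end{equation}
Sum over the $M$ boxes. Since each pair $(w,c)$ is covered exactly once, the result is
$$
G(w)+f(w,z)+\one_C(z),
$$
where $G$ does not depend on $z$. The function $G$ is a linear combination of the $2^{n-b}$ vertex indicators of $Q^{n-b}$, and $\one_C$ is a sum of at most $2^b$ vertex indicators of $Q^b$. Each indicator is one neuron. Subtracting $G$ and $\one_C$ leaves $f$.
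\end{proof}

\subsection{A dictionary}\label{s: dictionary}

We build the boxes in two steps. The first step uses only $o(n)$ of the variables, and it joins short patterns into longer words.

Fix constants $\eta,\e>0$ and $\sigma\in(0,1)$. Let $b$ be the power of two with $n^{2/3}\le b<2n^{2/3}$, and set
$$
p\coloneqq\lceil(\eta+\e)b\rceil,\qquad \mu\coloneqq\lfloor\sigma n/p\rfloor,\qquad a\coloneqq n-p-b.
$$
Then $\mu\to\infty$, $\mu=o(b)$ and $a=(1-o(1))n$. The additional $2^{n-b}+2^b$ neurons in Lemma~\ref{lem: network} amount to $o(2^n/n^2)$.

A \emph{word} is a box $(R,c,T)$ with $R\subset Q^p$ and $|R|\le\mu$. The number of words is at most
\begin{equation}\label{eq: words}
2^{p\mu}\cdot2^b\cdot2^b\le2^{\sigma n+2b}.
\end{equation}
Suppose that for each center $c$, at most $2^{\eta b}$ subsets of $N(c)$ have been declared \emph{typical}. Let $E(\phi)$ be the number of pairs at which the pattern of $\phi$ is not typical.

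\begin{lemma}[Tiling by words]\label{lem: words}
Every function $\phi:Q^p\times Q^b\to\{0,1\}$ is tiled by at most
$$
\frac{\eta+\e+o(1)}{\sigma n}\,2^{p+b}+E(\phi)
$$
words, where the $o(1)$ term does not depend on $\phi$.
\end{lemma}

\begin{proof}
For each $c$ and $T$, consider the set of all $t\in Q^p$ such that $\phi$ has pattern $T$ at $(t,c)$. Remove flat subsets of size $\mu$ from this set for as long as possible, and split the rest into singletons. Each piece $R$ gives a word $(R,c,T)$, and these words tile $\phi$.

There are $2^{p+b}/b$ pairs $(t,c)$, so the number of pieces of size $\mu$ is at most
$$
\frac{2^{p+b}}{b\mu}=\frac{\eta+\e+o(1)}{\sigma n}\,2^{p+b}.
$$
Since $p=O(b)$ and $\mu=o(b)$, Theorem~\ref{thm: large flat} shows that for large $n$, every subset of $Q^p$ of size at least $2^{\e b/2}$ has a flat subset of size $\mu$. So each $(c,T)$ leaves at most $2^{\e b/2}$ singletons. The typical patterns together leave at most
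$$
2^b\cdot2^{\eta b}\cdot2^{\e b/2}\le2^{p+b-\e b/2}=o(2^{p+b}/n)
$$
singletons, and the other patterns leave at most $E(\phi)$.
\end{proof}

The second step groups the occurrences of each word. Write $x=(u,t,z)\in Q^a\times Q^p\times Q^b$, and call $f(u,\cdot,\cdot)$ the \emph{row} of $f$ at $u$. Tile every row as in Lemma~\ref{lem: words}, using a fixed rule that depends on the contents of the row but not on $u$. For each word $\tau$, let
$$
U_\tau\coloneqq\{u\in Q^a:\ \tau\text{ occurs in the tiling of the row at }u\}.
$$
Summing the bound of Lemma~\ref{lem: words} over the rows gives
\begin{equation}\label{eq: incidences}
I\coloneqq\sum_\tau|U_\tau|\le\frac{\eta+\e+o(1)}{\sigma n}\,2^n+E(f).
\end{equation}
We also have $I\le2^n$, since each occurrence of a word covers at least one pair.

\begin{lemma}[Grouping the rows]\label{lem: grouping}
Suppose that every $U_\tau$ is partitioned into flat sets, with $M$ sets in total. Then $f$ is represented by a network of width $M+o(2^n/n^2)$.
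\end{lemma}

\begin{proof}
For each word $\tau=(R,c,T)$ and each part $S$ of $U_\tau$, take the box $(S\times R,c,T)$. Given $(u,t,c)$, exactly one word $\tau$ in the tiling of the row at $u$ covers $(t,c)$, and exactly one part of $U_\tau$ contains $u$. Hence these $M$ boxes tile $f$, and Lemma~\ref{lem: network} applies.
\end{proof}

\subsection{Proof of the phase transition}

\begin{proof}[Proof of Part 1 of Theorem~\ref{thm: transition}]
Fix a small $\e>0$. Use the construction above with
$$
\eta=H(q)+\e,\qquad\sigma=1-\e,
$$
and let $k\coloneqq\lfloor(1-\e)a\rfloor$. Declare a pattern $T$ typical if its probability $q^{|T|}(1-q)^{b-|T|}$ is at least $2^{-\eta b}$. Each sphere has at most $2^{\eta b}$ typical patterns. By Hoeffding's inequality, the pattern at a given pair is atypical with probability at most $e^{-c_1b}$, where $c_1=c_1(q,\e)>0$. By Markov's inequality, $E(f)\le2^n/n^2$ with probability $1-o(1)$.

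List each set $U_\tau$ in a uniformly random order, and cut the list into consecutive groups of size $k$. Keep the groups that are flat. Split the other groups, and the incomplete group at the end, into singletons. Let $M'$ be the total number of these singletons.

The rows of $f$ are independent and identically distributed, so the distribution of $U_\tau$ is invariant under all permutations of $Q^a$. Conditionally on $|U_\tau|$, each complete group is therefore a uniformly random $k$-element subset of $Q^a$. Theorem~\ref{thm: random flat}, the bound $I\le2^n$ and \eqref{eq: words} yield
$$
\E M'\le e^{-ca}\,2^n+k\,2^{(1-\e)n+2b}.
$$
Thus $M'\le2^n/n^3$ with probability $1-o(1)$.

On these two events, \eqref{eq: incidences} bounds the total number of parts by
$$
\frac Ik+M'\le\Big(\frac{H(q)+2\e}{(1-\e)^2}+o(1)\Big)\frac{2^n}{n^2}.
$$
Choose $\e$ so that $(H(q)+2\e)/(1-\e)^2<(1+\delta)H(q)$, and apply Lemma~\ref{lem: grouping}. Any spare neurons receive output weight zero.
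\end{proof}

\begin{proof}[Proof of Part 2 of Theorem~\ref{thm: transition}]
This is the classical counting argument. We may assume that $m=\lfloor(1-\delta)H(q)2^n/n^2\rfloor$. By \eqref{eq: counting} with $N=2^n$, networks of width $m$ compute at most
$$
2^{mn(n+1)+n(m+1)}=2^{(1-\delta+o(1))H(q)2^n}
$$
functions. By the law of large numbers, with probability $1-o(1)$ the function $f$ is one whose probability is at most $2^{-(1-\delta/2)H(q)2^n}$. The computable functions of this kind have total probability $o(1)$.
\end{proof}

\section{Realizing All Boolean Functions}

For an arbitrary function, the sets $U_\tau$ need not resemble random sets. We compensate by using a smaller dictionary. Most occurrences then belong to sets $U_\tau$ that are large enough for Theorem~\ref{thm: large flat}.

\begin{theorem}[All functions]\label{thm: all}
Every function $f:Q^n\to\{0,1\}$ is represented by a threshold network of width at most
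$$
(4+o(1))\frac{2^n}{n^2},
$$
where the $o(1)$ term depends only on $n$.
\end{theorem}

Together with Part 2 of Theorem~\ref{thm: transition}, this shows that the least width for which Question~\ref{q: main} always has a positive answer is of order $2^n/n^2$.

\begin{proof}
Fix $\e\in(0,1/4)$. Use the construction of Section~\ref{s: dictionary} with $\eta=1$ and $\sigma=1/2$, and declare every pattern typical. Then $E(f)=0$. Let $k\coloneqq\lfloor(1/2-2\e)n\rfloor$.

From each $U_\tau$, remove flat subsets of size $k$ for as long as possible, and split the rest into singletons. By Theorem~\ref{thm: large flat}, the rest has fewer than $2^{(1/2-\e)n}$ elements. By \eqref{eq: words} and \eqref{eq: incidences}, the total number of parts is at most
$$
\frac Ik+2^{n/2+2b}\cdot2^{(1/2-\e)n}
\le\Big(\frac{4(1+\e)}{1-4\e}+o(1)\Big)\frac{2^n}{n^2}.
$$
Apply Lemma~\ref{lem: grouping}. Since $\e$ is arbitrary, the theorem follows.
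\end{proof}

\section{The VC Dimension}

We now turn to narrower networks. Let $\VC_Q(n,m)$ be the largest size of a subset of $Q^n$ on which networks of width $m$ compute every labeling. Define $\VC_\R(n,m)$ in the same way for subsets of $\R^n$. Clearly $\VC_Q\le\VC_\R$.

\begin{theorem}[Leading term of the VC dimension]\label{thm: vc}
If $m\to\infty$ and $\log m=o(n^{1/3})$, then both $\VC_Q(n,m)$ and $\VC_\R(n,m)$ equal
$$
(1+o(1))\,mn\log m.
$$
The lower bound is attained by networks with $a_1=\dots=a_m=1$.
\end{theorem}

In this range, which includes all polynomial widths, the theorem removes the factor two between the bounds in \cite{sakurai}. It also gives a negative answer to the question in \cite{maass-open}.

Again each neuron carries a fixed binary string, and its weights point to the places where the string is used. To handle every labeling, we let different places read different parts of the string. The following lemma, proved in Appendix~\ref{a: matching}, shows that the places can then always be matched to distinct neurons.

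\begin{lemma}[Matching places to neurons]\label{lem: matching}
Fix $\e\in(0,1)$ and let $\nu$ be a sufficiently large integer. Set $P\coloneqq\lfloor(1-\e)\nu\rfloor$ and $s\coloneqq\lfloor(1-\e)\log\nu\rfloor$. There exist an integer $D=O_\e(\log^3\nu)$, sets $Z_1,\dots,Z_P\subset[D]$ of size $s$, and vectors $v_1,\dots,v_\nu\in Q^D$ with the following property. For all strings $y_t\in\{0,1\}^{Z_t}$, $t\in[P]$, there is an injection $\pi:[P]\to[\nu]$ such that the restriction of $v_{\pi(t)}$ to $Z_t$ equals $y_t$ for every $t$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm: vc}]
Fix $\e\in(0,1)$. For $N=\lceil(1+\e)mn\log m\rceil$, the logarithm of \eqref{eq: counting} is $(1+o(1))mn\log m$, which is eventually less than $N$. This proves the upper bound. We now prove the lower bound.

\medskip
{\bf Step 1. The points.}
Apply Lemma~\ref{lem: matching} with $\nu=\lfloor m/2\rfloor$. Let $\operatorname{bin}(t)$ be the binary expansion of $t\in[P]$ with $\lceil\log(P+1)\rceil$ digits. By our assumption on $m$,
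$$
n_0\coloneqq n-\lceil\log(P+1)\rceil-2D=(1-o(1))n.
$$
Write $e_1,e_2,\dots$ for standard basis vectors. Consider the $2n_0Ps$ vertices
\begin{equation}\label{eq: points}
(e_i,\operatorname{bin}(t),z,z')\in Q^n,\qquad i\in[n_0],\ t\in[P],
\end{equation}
where $(z,z')\in Q^D\times Q^D$ is either $(e_r,0)$ or $(0,e_r)$, with $r\in Z_t$.

\medskip
{\bf Step 2. The neurons.}
Fix a labeling of these vertices. For each $(i,t)$, it specifies a string $y_{it}\in\{0,1\}^{Z_t}$ on the vertices with $z'=0$, and a string $y'_{it}$ on those with $z=0$. For each $i$, let $\pi_i$ and $\pi_i'$ be the injections that Lemma~\ref{lem: matching} provides for $(y_{it})_t$ and $(y'_{it})_t$.

Set $\theta_{ij}=t$ if $\pi_i(t)=j$, and $\theta_{ij}=P+1$ if $j$ is not in the range of $\pi_i$. Likewise, set $\theta'_{ij}=t$ if $\pi'_i(t)=j$, and $\theta'_{ij}=0$ if $j$ is not in the range of $\pi'_i$. For each $j\in[\nu]$, take the two neurons
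\begin{equation}\label{eq: banks}
h\big(2(t-\theta_{ij})+2\langle v_j,z\rangle-1\big)
\quad\text{and}\quad
h\big(2(\theta'_{ij}-t)+2\langle v_j,z'\rangle-1\big).
\end{equation}
Their arguments are affine in the input, since $t$ is linear in $\operatorname{bin}(t)$, while $\theta_{ij}$ and $\theta'_{ij}$ are linear in $e_i$. If $m$ is odd, add one neuron that never fires.

\medskip
{\bf Step 3. The sum.}
On the vertices \eqref{eq: points}, both inner products are $0$ or $1$. The first neuron in \eqref{eq: banks} outputs $1$ if $\theta_{ij}<t$, outputs $0$ if $\theta_{ij}>t$, and outputs $\langle v_j,z\rangle$ if $\theta_{ij}=t$. The second behaves in the same way with the inequalities reversed. Hence the sum of all the neurons is
$$
(t-1)+\langle v_{\pi_i(t)},z\rangle+(P-t)+\langle v_{\pi'_i(t)},z'\rangle.
$$
One of the two inner products is zero, and the other is the label of the vertex. So the network with $a_0=1-P$ and $a_1=\dots=a_m=1$ outputs the label. We conclude that
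$$
\VC_Q(n,m)\ge2n_0Ps=\big((1-\e)^2-o(1)\big)mn\log m.
$$
Since $\e$ is arbitrary, the proof is complete.
\end{proof}

\section{Further Results}

\subsection{All widths}

The two constructions together give the order of the Boolean VC dimension without any restriction on $m$.

\begin{corollary}
For all $n,m\ge2$, the quantity $\VC_Q(n,m)$ is within absolute constant factors of $\min(2^n,\,mn\log m)$.
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eq: counting}. One neuron computes all labelings of $e_1,\dots,e_n$, so for the lower bound we may assume that $n$ and $m$ both exceed a large absolute constant.

Suppose first that $m\le2^{n/4}$. Let $s=\lfloor\log m\rfloor-1$ and $P=2^s$, and let $v_1,\dots,v_P$ be all the elements of $Q^s$. Take the $N=n_0Ps$ vertices $(e_i,\operatorname{bin}(t),e_r)$, where $i\in[n_0]$, $t\in[P]$, $r\in[s]$ and $n_0=n-2s-1\ge n/2$. Use the $2P\le m$ neurons \eqref{eq: banks} with $z'=0$ and $\theta'_{ij}=j$. Any permutations $\pi_1,\dots,\pi_{n_0}$ of $[P]$ give the labeling $\langle v_{\pi_i(t)},e_r\rangle$. Thus at least $(P!)^{n_0}\ge2^{N/2}$ labelings are computed. Since $H(1/10)<1/2$, the Sauer--Shelah lemma gives $\VC_Q\ge N/10$, which is of order $mn\log m$.

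Now suppose that $m>2^{n/4}$. Let $d\le n$ be the largest integer with $5\cdot2^d/d^2\le m$. Then $d\ge\lfloor n/4\rfloor$, and Theorem~\ref{thm: all} applied to a subcube gives $\VC_Q\ge2^d$. If $d=n$ we are done. Otherwise $m<2^n$, and maximality gives $2^d>m(d+1)^2/10\ge mn\log m/160$.
\end{proof}

\subsection{ReLU networks}

Replace $h(\ell_j)$ in Definition~\ref{def: network} by $(\ell_j)_+=\max(\ell_j,0)$, and keep the threshold at the output.

\begin{corollary}
Theorems~\ref{thm: transition} and~\ref{thm: all} hold for ReLU networks, with the same constants.
\end{corollary}

\begin{proof}
In the constructions, only Lemma~\ref{lem: network} depends on the activation. In place of \eqref{eq: neuron} we have
$$
\big(3b\,\ell_S(w)+g(z)\big)_+
=h(\ell_S(w))\big(3b\,\ell_S(w)+g(z)\big)+\one_S(w)\big(\one_T(z)+2\cdot\one_{\{c\}}(z)\big).
$$
The sum over the boxes is $G(w,z)+f(w,z)+2\cdot\one_C(z)$, where $G(w,\cdot)$ is affine for each $w$. For a vertex $v$ and a sufficiently large number $L$,
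$$
\one_{\{v\}}(w)\,G(v,z)=\big(G(v,z)-L\|w-v\|_1\big)_+-\big(-G(v,z)-L\|w-v\|_1\big)_+.
$$
Also, $\one_{\{c\}}(z)=(1-\|z-c\|_1)_+$. So the unwanted terms can be subtracted with $2^{n-b+1}+2^b=o(2^n/n^2)$ neurons.

For Part 2 of Theorem~\ref{thm: transition}, take $m$ as in its proof. There are at most $2^{mn(n+1)}$ choices for the functions $h(\ell_1),\dots,h(\ell_m)$ on $Q^n$. Once they are fixed, the network is an affine function of the $m(n+1)$ features $h(\ell_j(x))$ and $x_ih(\ell_j(x))$. Since $m(n+1)$ is of order $2^n/n$, half-spaces in these features give $2^{O(2^n\log n/n)}$ labelings. The total number of computable functions is again at most $2^{(1-\delta+o(1))H(q)2^n}$, and the rest of the argument is unchanged.
\end{proof}

\section{Conclusion and Open Problems}

On Boolean inputs, a single hidden layer can use essentially all of the information that counting allows it to hold. We end with three questions.

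\subsection{The Hardest Function}
The width needed for the hardest function lies between $(1-o(1))2^n/n^2$ and $(4+o(1))2^n/n^2$, and we have not determined the constant. The loss comes from Theorem~\ref{thm: large flat}. A dictionary of size $2^{\sigma n}$ leads to flat sets of size about $(1-\sigma)n$, and $\sigma(1-\sigma)\le1/4$. Is the hardest function asymptotically no harder than a random one?

\subsection{Sparse and Partial Functions}
Theorem~\ref{thm: transition} keeps $q$ fixed and uses the whole cube. What is the minimal width when $q$ is exponentially small, or when labels are given only on an arbitrary subset of the cube?

\subsection{Intermediate Widths}
The assumption $\log m=o(n^{1/3})$ in Theorem~\ref{thm: vc} comes from the length of the strings in Lemma~\ref{lem: matching}. Does $\VC_Q(n,m)=(1+o(1))\min(2^n,mn\log m)$ hold whenever $n,m\to\infty$?

\appendix

\section{Flat Sets: Proofs of Theorems~\ref{thm: random flat} and~\ref{thm: large flat}}\label{a: flat}

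An affine subspace of dimension $j$ projects injectively onto some $j$ coordinates. Therefore
\begin{equation}\label{eq: subspace}
\text{an affine subspace of dimension $j$ contains at most $2^j$ vertices.}
\end{equation}
We also use the Erd\H{o}s--Littlewood--Offord inequality \cite{erdos}. It states that if $\lambda_1,\dots,\lambda_s$ are nonzero and $\xi_1,\dots,\xi_s$ are independent fair bits, then $\sum_i\lambda_i\xi_i$ takes any given value with probability at most $2^{-s}\binom{s}{\lfloor s/2\rfloor}\le1/\sqrt s$.

The next lemma isolates the part of Odlyzko's argument that we need. Only a small fraction of the coordinates has to be random.

\begin{lemma}[Appending random coordinates]\label{lem: append}
For every $\delta>0$ there is $c>0$ such that the following holds for all large $a$. Let $u_1,\dots,u_k\in Q^d$ be affinely independent, where $1\le k\le a$. Let $y_1,\dots,y_k$ be independent and uniform in $Q^r$, where $r\ge\delta a$. Then $\{(u_i,y_i):i\in[k]\}$ is flat with probability at least $1-e^{-ca}$.
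\end{lemma}

\begin{proof}
Let $\Lambda$ be the set of vectors $\lambda\in\R^k$, other than the standard basis vectors, such that $\sum_i\lambda_i=1$ and $\sum_i\lambda_iu_i\in Q^d$. If our set is not flat, then $\sum_i\lambda_iy_i\in Q^r$ for some $\lambda\in\Lambda$.

By affine independence, $\lambda$ is determined by the vertex $\sum_i\lambda_iu_i$. By \eqref{eq: subspace}, at most $2^s$ elements of $\Lambda$ are supported in a given set of $s$ indices. Hence $|\Lambda|\le2^a$, and at most $(2a+2)^L$ elements of $\Lambda$ have support of size at most $L$.

Fix $\lambda\in\Lambda$ with support of size $s$. Some entry $\lambda_j$ lies outside $\{0,1\}$, because the entries sum to one and $\lambda$ is not a basis vector. With probability $2^{-s}$, the bit $\xi_j$ is the only bit on the support that equals one. Combining this with the Erd\H{o}s--Littlewood--Offord inequality, we get
$$
\P\Big\{\sum_i\lambda_i\xi_i\in\{0,1\}\Big\}\le\min\Big(1-2^{-s},\ \frac2{\sqrt s}\Big).
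$$
Choose an integer $L=L(\delta)$ with $(2/\sqrt L)^\delta\le1/4$. The $r$ random coordinates are independent, so a union bound shows that the probability of failure is at most
$$
(2a+2)^L(1-2^{-L})^{\delta a}+2^a4^{-a}.
$$
This is exponentially small in $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: random flat}]
Let $r=\lceil\e a/2\rceil$ and $d=a-r$. Draw $k$ independent uniform vertices $(u_i,y_i)\in Q^d\times Q^r$. By \eqref{eq: subspace}, the probability that some $u_i$ lies in the affine hull of its predecessors is at most $2^{k-d}\le2^{1-\e a/2}$. By Lemma~\ref{lem: append}, the $k$ vertices are therefore distinct and form a flat set, except with exponentially small probability. Conditioning on their being distinct can only increase the probability of this event, and it produces a uniformly random $k$-element set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: large flat}]
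Choose $\delta\in(0,1/2)$ with $H(\delta)<\e/2$. Let $r=\lceil\delta a\rceil$ and $B=\sum_{i\le r}\binom ai$. For large $a$ we have $2aB^2\le2^{\e a}$, so the hypothesis gives
$$
|A|\ge2aB^2\cdot2^k.
$$

\medskip
{\bf Step 1. Many prefixes have many continuations.}
Call a binary string \emph{heavy} if it is a prefix of at least $B$ elements of $A$. The empty string is heavy, and no string of length $a$ is heavy. Assign each element of $A$ to its longest heavy prefix. An element assigned to $u$ begins with a one-bit extension of $u$ that is not heavy, so fewer than $2B$ elements are assigned to $u$. Thus there are at least $|A|/(2B)$ heavy strings. At least $|A|/(2aB)\ge B\,2^k$ of them have the same length $d$.

\medskip
{\bf Step 2. A common set of free coordinates.}
Each of these strings has at least $B$ continuations in $A$. By the Sauer--Shelah lemma, its continuations shatter some $r$ of the last $a-d$ coordinates. There are at most $B$ choices for these coordinates. Hence one set $Y$ of $r$ coordinates works for at least $2^k$ of the strings. By \eqref{eq: subspace}, we can choose $k$ affinely independent strings $u_1,\dots,u_k$ among them.

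\medskip
{\bf Step 3. Choosing the continuations.}
By Lemma~\ref{lem: append}, there exist $y_1,\dots,y_k\in\{0,1\}^Y$ such that the points $(u_i,y_i)$ form a flat set. Since $Y$ is shattered, there exists $x_i\in A$ with prefix $u_i$ and restriction $y_i$ to $Y$.

Suppose that an affine combination $x=\sum_i\lambda_ix_i$ is a vertex. Its projection onto the first $d$ coordinates and $Y$ must be one of the points $(u_j,y_j)$. Affine independence then gives $\lambda=e_j$, so $x=x_j$. Hence $\{x_1,\dots,x_k\}$ is flat.
\end{proof}

\section{Proof of Lemma~\ref{lem: matching}}\label{a: matching}

Set
$$
K\coloneqq\frac{48}{\e^2},\qquad\gamma\coloneqq\frac1{K^2\ln\nu},\qquad R\coloneqq\Big\lceil\frac{16s}\gamma\Big\rceil,\qquad D\coloneqq sR.
$$
Then $D=O_\e(\log^3\nu)$.

\medskip
{\bf Step 1. Sets with small overlaps.}
Divide $[D]$ into $s$ blocks of size $R$, and form a random set by choosing one element from each block uniformly and independently. Two independent sets $Z,Z'$ of this kind satisfy
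$$
\E\,2^{|Z\cap Z'|}-1=(1+1/R)^s-1\le2s/R\le\gamma/8.
$$
Draw $2P$ such sets. For each set $Z$, sum $2^{|Z\cap Z'|}-1$ over the other sets $Z'$. For some outcome, the average of these sums is at most $\gamma\nu/4$, so at least $P$ of the sums are at most $\gamma\nu/2$. Let $Z_1,\dots,Z_P$ be the corresponding sets. Since $2^s\le\nu^{1-\e}\le\gamma\nu/2$ for large $\nu$, we obtain
\begin{equation}\label{eq: overlaps}
\sum_{t'=1}^P\big(2^{|Z_t\cap Z_{t'}|}-1\big)\le\gamma\nu\qquad\text{for every }t\in[P].
\end{equation}

\medskip
{\bf Step 2. One random vector.}
A \emph{request} of size $k\ge1$ consists of a set $J\subset[P]$ with $k$ elements and strings $y_t\in\{0,1\}^{Z_t}$ for $t\in J$. A vector $v\in Q^D$ \emph{serves} the request if its restriction to $Z_t$ is $y_t$ for at least one $t\in J$.

Let $v$ be uniform in $Q^D$, and let $X$ be the number of such $t$. Then $\E X=k2^{-s}$, and by \eqref{eq: overlaps},
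$$
\E X^2\le2^{-2s}\sum_{t,t'\in J}2^{|Z_t\cap Z_{t'}|}\le2^{-2s}(k^2+k\gamma\nu).
$$
By the Cauchy--Schwarz inequality, $v$ serves the request with probability at least $k/(k+\gamma\nu)$.

\medskip
{\bf Step 3. Union bound over small requests.}
Draw $v_1,\dots,v_\nu$ independently and uniformly, and let $k_0\coloneqq\lfloor K\gamma\nu\rfloor$. For a request of size $k\le k_0$, the number of indices $j$ such that $v_j$ serves it is binomial, with mean at least
$$
M_k\coloneqq\frac{\nu k}{k+\gamma\nu}\ge\frac k{(K+1)\gamma}\ge\frac K2\,k\ln\nu.
$$
By Chernoff's inequality, this number is less than $(1-\e/2)M_k$ with probability at most $\exp(-\e^2M_k/8)\le\nu^{-3k}$. There are at most $(P2^s)^k\le\nu^{2k}$ requests of size $k$, and $\sum_{k\ge1}\nu^{-k}<1$. So we can fix the vectors in such a way that every request of size $k\le k_0$ is served by at least $(1-\e/2)M_k\ge k$ of them.

\medskip
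{\bf Step 4. Hall's condition.}
For large $\nu$ we have $k_0\ge(K-1)\gamma\nu$. A request of size $k_0$ is therefore served by at least
$$
(1-\e/2)(1-1/K)\nu\ge(1-\e)\nu\ge P
$$
vectors. Any larger request contains one of size $k_0$, so it too is served by at least $P$ vectors. Thus every request of size $k$ is served by at least $k$ vectors.

Given $y_1,\dots,y_P$, join $t$ to $j$ whenever the restriction of $v_j$ to $Z_t$ is $y_t$. We have verified Hall's condition for this bipartite graph, and Hall's marriage theorem provides the injection $\pi$.
\qed

\end{document}
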